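# When Linear Control Is Optimal under Multiplicative Observation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable scalar linear system is observed through i.i.d. multiplicative noise. Ding, Peres, Ranade and Zhai made two conjectures about its second-moment stabilization: that non-linear controllers without memory are no better than linear ones, and that one step of memory gives an improvement for every continuous noise law. We settle both.

Let the noise be $1+\sigma W$, where $W$ is standard Gaussian, or more generally is standardized and has a polynomial log-density. The first conjecture is true for all sufficiently small $\sigma$ and false for all sufficiently large $\sigma$. The same dichotomy holds for each moment $p\ge1$. For small $\sigma$ this gives the exact stabilization threshold over all memoryless controllers, including discontinuous, time-varying and randomized ones.

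The second conjecture is true. Among noise laws with non-zero mean and finite positive variance, linear control attains the optimal second-moment threshold only for erasure channels.

## 1. Introduction

This paper concerns the system $\mathcal S_a$ of Ding, Peres, Ranade and Zhai [1]:
$$X_{n+1}=aX_n-U_n,\qquad Y_n=Z_nX_n,\qquad X_0\sim\mathcal N(0,1).$$
Here $a>0$, and the $Z_n$ are i.i.d. copies of a variable $Z$ with known law, independent of $X_0$. The controller chooses $U_n$ from the observations and tries to keep $\mathbb E|X_n|^p$ bounded. A control proportional to $Y_n$ can do this exactly when
$$a\le a_p^*:=\Big(\min_d\mathbb E|1-dZ|^p\Big)^{-1/p}.$$

If $Z$ has mean $1$ and variance $\sigma^2$, then $a_2^*=\sqrt{1+\sigma^{-2}}$. It is shown in [1] that linear controllers with memory cannot exceed $a_2^*$, whereas for Gaussian noise a non-linear controller with memory can. Those authors conjectured that non-linearity without memory does not help (see the opening of their Section 4). Our main theorem shows that the answer depends on the noise level.

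**Theorem 1.1.** *Let $p\ge1$ and $Z=1+\sigma W$, where $W$ has mean $0$, variance $1$ and density $e^{-\phi}$ for a polynomial $\phi$. There are $0<\sigma_0<\sigma_1<\infty$, depending on $p$ and $\phi$, with the following properties.*

*(i) If $0<\sigma\le\sigma_0$, there is $c=c(p,\phi,\sigma)>0$ such that every memoryless controller, even a time-varying and randomized one, satisfies*
$$\mathbb E|X_n|^p\ge \frac cn\Big(\frac a{a_p^*}\Big)^{pn}\qquad(n\ge1).$$
*Thus memoryless stabilization in $p$th moment is possible if and only if $a\le a_p^*$.*

*(ii) If $\sigma\ge\sigma_1$, a fixed deterministic feedback $U_n=h(Y_n)$ stabilizes the $p$th moment for some $a>a_p^*$.*

Part (ii) comes from Theorem 4.1. For any noise with a density and a finite moment of order $2p$, a fixed function of $|Y_n|$ stabilizes some $a>1$. This includes symmetric noise, which hides the sign of the state.

We do not compute $\sigma_0$ or $\sigma_1$. For Gaussian noise and $p=2$, Proposition 4.2 gives a memoryless controller of period two that beats linear control whenever $\sigma\ge4$.

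The second conjecture [1, Remark 4.1] is that one step of memory helps for every continuous noise law. We prove it and find all exceptions among general laws of finite variance.

**Theorem 1.2.** *Let $Z$ have mean $1$ and variance $\sigma^2\in(0,\infty)$. If $Z$ takes only one non-zero value, no controller stabilizes the second moment for any $a>a_2^*$. In every other case, a controller with one step of memory does so for some $a>a_2^*$.*

For weak Gaussian noise, then, neither memory nor non-linearity raises the second-moment threshold on its own, but together they do.

### 1.1. Model motivation

Multiplicative observation noise describes a sensor whose gain fluctuates too quickly to be calibrated. The simplest use of such a sensor is to pass each reading through a function, and we ask whether that function should be linear.

The question also tests a duality noted in [1]. The number $\log a_p^*$ is the control capacity of a perfectly observed system whose *actuator* has random gain $Z$ [7]. Theorem 1.1 says that, for memoryless control, sensor noise and actuator noise impose exactly the same limit when the noise is weak, and different limits when it is strong.

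### 1.2. Proof approach

Under linear control, $\log|X_n|$ is a random walk. Let $q$ be the density of the state on this logarithmic scale, weighted by $|x|^p$. If $q$ were constant, linear control would be optimal for one step. This is the idea behind [1, Theorem 4.5]. The difficulty, pointed out there, is that a controller might accept a loss in order to reshape $q$ and recover more later.

We exclude this with a potential that no control step can decrease. It has three terms.

- The first is $\int q^r$, with $r$ slightly below $1$. It increases when $q$ is smoothed.
- The second is a penalty of Fisher information type. It covers whatever the controller can gain from the roughness of $q$.
- The third records mass displaced by very large controls. Such a control can be recognized from the next observation and cancelled, so it need not cause a lasting loss of its own size.

### 1.3. Related work

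The converse in [1] allows unlimited memory, but applies only when $a$ exceeds a large constant. Our scale-invariant reference measure comes from that paper, and our use of intervals of dyadic length was suggested by its side-information argument. Information-theoretic conditions for general sensors appear in [3]. We know of no earlier converse for non-linear memoryless control of $\mathcal S_a$ that is sharp for Gaussian noise.

Periodic non-linear controllers for $\mathcal S_a$ were explored numerically in [8], and Proposition 4.2 borrows the idea of periodicity from there. Won [10] studies control by maximum a posteriori estimation. The oscillating gain in Theorem 4.1 is reminiscent of Nussbaum's [5], and the removal of randomization there is an instance of purification [2].

Under additive Gaussian noise, forgetting past observations can make linear control suboptimal [9, 4, 6]. Theorem 1.1(i) identifies a regime of our model in which linear control is exactly optimal under the same restriction.

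## 2. Problem statement

A *controller* is a sequence of measurable rules $U_n=h_n(Y_0,\dots,Y_n,\Theta)$, where the random element $\Theta$ is independent of $X_0$ and $(Z_n)$.

**Definition 2.1.** A controller is *memoryless* if $U_n=h_n(Y_n,\Theta)$, and *static* if $U_n=h(Y_n)$. It has *one step of memory* if $U_n=h_n(Y_{n-1},Y_n)$.

**Definition 2.2.** A controller *stabilizes the $p$th moment* if $\sup_n\mathbb E|X_n|^p<\infty$.

Independent additive noise in the dynamics or the observations can be absorbed into $\Theta$. The lower bound in Theorem 1.1(i) therefore covers such noise too.

For $s>0$, the substitution $(X_n,U_n)\mapsto(s^nX_n,s^{n+1}U_n)$ turns $\mathcal S_a$ into $\mathcal S_{sa}$. We call this *rescaling*. It preserves the memoryless class and the class with one step of memory.

## 3. Linear schemes

Let $d_*$ minimize $\mathbb E|1-dZ|^p$, and let $\rho=(a_p^*)^{-p}$ be the minimum. The control $U_n=ad_*Y_n$ multiplies the $p$th moment by $a^p\rho$ at each step. When $p=2$ and $\mathbb EZ=1$, we have $d_*=1/(1+\sigma^2)$ and $\rho=\sigma^2/(1+\sigma^2)$.

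**Lemma 3.1.** *Let $Z$ be as in Theorem 1.1. As $\sigma\to\infty$, $a_p^*\to1$. As $\sigma\to0$, the numbers*
$$\tau=(1-d_*)/\sigma,\qquad \kappa=\rho/\sigma^p$$
*converge to finite limits $\tau_0$ and $\kappa_0>0$.*

*Proof.* Since $\rho\le1$, we have $|d_*|\le2/\|Z\|_p$, which tends to $0$ as $\sigma\to\infty$. Jensen's inequality gives $\rho\ge|1-d_*|^p$, proving the first claim.

The convex function $s\mapsto\mathbb E|sZ-W|^p$ has minimizer $\tau$ and minimum $\kappa$. As $\sigma\to0$ it converges locally uniformly to $\mathbb E|s-W|^p$, which is positive, strictly convex and coercive. ∎

## 4. Non-linear schemes

We begin with a static controller. A small drift moves the state towards one of the points $(-b)^k$, where its magnitude determines its sign. An occasional large control then moves it to $(-b)^{k-1}$.

**Theorem 4.1.** *Let $p\ge1$, and let $Z$ have a density $f$ with $\mathbb E|Z|^{2p}<\infty$. There are $a>1$ and an even function $h$, with $|h(y)|\le C|y|$, such that under $U_n=h(Y_n)$ the $p$th moment decays exponentially. The same $a$ and $h$ work for every density sufficiently close to $f$ in $L^1((1+|z|^p)\,dz)$.*

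*Proof.* **A Lyapunov function.** Let $b\ge8$ be large. Choose a $C^1$ function $V$ on $[1/b,b]$ such that:

- $V(1/b)=2$, $V(1)=1$ and $V(b)=2b^{2p}$, and $V'$ vanishes at these three points;
- $V'<0$ on $(1/b,1)$ and $V'>0$ on $(1,b)$;
- $V\le3/2$ on $[2/b,2]$, and $V(x)\le4b^px^p$ throughout.

Extend it by $V(-bx)=b^pV(x)$ and $V(0)=0$. Then $V$ is comparable to $|x|^p$, with $V(x)\le4b^p|x|^p$, and $|V'(x)|\le C|x|^{p-1}$ for $x\neq0$. Moreover, $V'(x)$ has the sign of
$$s(x)=|x|\sin(\pi\log_b|x|).$$

**The drift.** Put $\omega=\pi/\log b$. For large $b$ we have $\mathbb E|Z|^{1+i\omega}\ne0$. Define
$$h_0(y)=\operatorname{Im}\frac{|y|^{1+i\omega}}{\mathbb E|Z|^{1+i\omega}},$$
so that $\mathbb Eh_0(Zx)=s(x)$.

**The jump.** Fix $M$, independent of $b$, with $\mathbb P(M|Z|<1)\le1/4$. Set
$$h_1(y)=(1+1/b)(-b)^k\quad\text{when } b^k\le M|y|<b^{k+1},\ k\in\mathbb Z.$$
Both $h_i$ are even and satisfy $h_i(by)=-bh_i(y)$; we set $h_i(0)=0$. The function
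$$J(x)=\mathbb EV(x-h_1(Zx))-V(x)$$
is continuous for $x\neq0$ and satisfies $J(-bx)=b^pJ(x)$. We claim that $J(\pm1)<0$ for large $b$. Starting from $x=\pm1$, there are three cases.

- If $k\ge1$, then $b\le M|Z|$ and the new state has modulus at most $3M|Z|$. The contribution to the expectation is at most $4\cdot3^p\,\mathbb E[(M|Z|)^{2p};M|Z|\ge b]$, which is $o(1)$ as $b\to\infty$.
- If $k\le-1$, the state moves by at most $1/2$. The new value of $V$ is at most $3/2$ when $x=1$, and at most $V(-1)=2b^p$ when $x=-1$.
- If $k=0$, the new value is $V(-1/b)=b^{-p}$ when $x=1$, and $V(-2-1/b)\le\frac34V(-1)$ when $x=-1$.

Hence $J(1)\le-\frac58+o(1)$ and $J(-1)\le-\frac3{16}V(-1)+o(1)$. Fix $b$ so that both are negative.

**Combining them.** On the compact set $A=\{1\le|x|\le b\}$, the function $sV'$ is non-negative and vanishes only at $\pm1,\pm b$. At those points $J<0$. Therefore $J-LsV'<0$ on $A$ for some large $L$.

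Use $h_1$ with probability $\varepsilon$, and $\varepsilon Lh_0$ otherwise. By dominated convergence, the expected change in $V$ when $a=1$ is
$$\varepsilon(J-LsV')+o(\varepsilon),$$
uniformly on $A$. Fix $\varepsilon$ so that this is uniformly negative.

To remove the randomization, take a large integer $N$. Let $h(y)=h_1(y)$ if the fractional part of $N\log_b|y|$ is less than $\varepsilon$, and let $h(y)=\varepsilon Lh_0(y)$ otherwise. As $N\to\infty$, the indicator of the first case converges weak-$*$ in $L^\infty$ to $\varepsilon$. For $u=h_1$ or $u=\varepsilon Lh_0$, the functions
$$y\mapsto V(x-u(y))f(y/x)/|x|,\qquad x\in A,$$
depend continuously on $x$ in $L^1$, and so form a compact set. The expectations therefore converge uniformly on $A$.

It follows that, for large $N$ and some $\theta<1$,
$$\mathbb EV(ax-h(Zx))\le\theta V(x)\qquad(x\in A)$$
holds with $a=1$. After a slight increase of $\theta$, it persists for $a$ near $1$. It also persists for nearby densities, because the integrand is at most $C(1+|Z|^p)$. The symmetry $x\mapsto-bx$ extends it to all $x$. ∎

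*Proof of Theorem 1.1(ii).* Apply Theorem 4.1 to $W$. Since $Z/\sigma=W+1/\sigma$, the feedback $h(Y_n/\sigma)$ stabilizes one fixed $a>1$ for all large $\sigma$. By Lemma 3.1, eventually $a_p^*<a$. ∎

Time variation permits a more explicit example.

**Proposition 4.2.** *Let $p=2$ and $Z\sim\mathcal N(1,\sigma^2)$ with $\sigma\ge4$. For small $\varepsilon>0$, the controller $U_n=a(d_*Y_n+(-1)^n\varepsilon|Y_n|)$ stabilizes the second moment for some $a>a_2^*$.*

*Proof.* Put $L=1-d_*Z$ and
$$\alpha=\mathbb E[L|Z|],\qquad\beta=\mathbb E|LZ|,\qquad\gamma=\mathbb E[L|L|],\qquad k=\frac{2\alpha}{\rho+\gamma}.$$
Let $V_n(x)=x^2(1-ks)$, where $s=(-1)^n\varepsilon\operatorname{sgn}x$. From $X_n=x$, the next state is $ax(L-s|Z|)$. Expanding in $s$ gives
$$\mathbb E[V_{n+1}(X_{n+1})\mid X_n=x]=a^2x^2\big[\rho(1-ks)-(2k\beta-\mathbb EZ^2)\varepsilon^2+O(\varepsilon^3)\big].$$
It suffices to show that $2k\beta>\mathbb EZ^2=\sigma^2/\rho$.

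Gaussian integration by parts gives $\alpha=\rho\sigma\sqrt{2/\pi}\,e^{-1/(2\sigma^2)}$. Also $\beta\ge\alpha$, $0<\rho+\gamma\le2\rho$ and $\rho\ge e^{-1/\sigma^2}$. Hence
$$\frac{2k\beta\rho}{\sigma^2}\ge\frac{2\alpha^2}{\sigma^2}\ge\frac4\pi e^{-3/16}>1.\qquad∎$$

*Proof of Theorem 1.2.* Multiplying the observations by $d_*$, we may normalize the noise so that the optimal linear gain is $1$. Write $L=1-Z$ and $L_n=1-Z_n$, so that $\rho=\mathbb EL^2$.

If $Z$ has only one non-zero value, that value is now $1$, and $\rho=\mathbb P(Z=0)$. With probability $\rho^n$ the first $n$ gains vanish, and the first $n$ controls then do not depend on $X_0$. Thus $\mathbb EX_n^2\ge(a^2\rho)^n$ for every controller.

Otherwise $\mathbb P(Z\notin\{0,1\})>0$. Take $a=1$. As proposed in [1, Remark 4.1], use
$$U_0=Y_0,\qquad U_1=Y_1+\varepsilon Y_1H(Y_1/Y_0),$$
with $H$ bounded and the last term omitted when $Y_0Y_1=0$. These two steps multiply the second moment by $\rho^2-2\varepsilon\Gamma(H)+O(\varepsilon^2)$, where
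$$\Gamma(H)=\mathbb E\big[L_0^2L_1Z_1H(Z_1L_0/Z_0)\big].$$
Here and below, expectations are restricted to gains outside $\{0,1\}$. If $\Gamma(H)\ne0$, choose a small $\varepsilon$ of the same sign. Repeating the two steps and rescaling then proves the theorem.

Suppose instead that $\Gamma$ vanishes for all bounded real $H$, and hence for all bounded complex $H$. Taking $H(x)=\operatorname{sgn}(x)^j|x|^{i\theta}$ with $j\in\{0,1\}$ gives $F_j(\theta)G_j(\theta)=0$, where
$$F_j(\theta)=\mathbb E[L^2H(L/Z)],\qquad G_j(\theta)=\mathbb E[LZH(Z)].$$
The function $\zeta\mapsto\mathbb E[LZ\operatorname{sgn}(Z)^j|Z|^\zeta]$ is continuous on $-1\le\operatorname{Re}\zeta\le0$ and analytic inside. By Schwarz reflection, if $G_j$ vanishes on an interval then it vanishes identically.

Consider the non-zero finite signed measure $\mu(A)=\mathbb E[LZ;\,1/Z\in A]$. Since $F_0$ is continuous and $F_0(0)>0$, we get $G_0\equiv0$. By Fourier uniqueness,
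$$\mu(-A)=-\mu(A).$$
Because $\mu\neq0$, we must have $G_1\not\equiv0$. So $G_1$ is non-zero on a dense set, and $F_1\equiv0$. This says that $(x-1)\mu(dx)$ is symmetric about $1$. As $\mu$ has no atom at $1$,
$$\mu(2-A)=-\mu(A).$$
The two identities give $\mu(A+2)=\mu(A)$. No non-zero finite signed measure is periodic, so we have a contradiction. ∎

## 5. An impossibility result

We now prove Theorem 1.1(i). By conditioning on $\Theta$, it suffices to obtain a bound that is uniform over deterministic memoryless controllers. By rescaling, we may take $a=1/\sigma$. Let $\nu_n$ be $\kappa^{-n}$ times the law of $X_n$. The goal becomes
$$\int|x|^p\,d\nu_n\ge c/n.\tag{5.1}$$

We will choose three parameters in order: a large $R=2^m$ with $m\in\mathbb N$, a small $\epsilon\in(0,1/2]$, and a small $\sigma$. Put $r=1-\epsilon$. Each statement below is asserted for $\epsilon$ sufficiently small given $R$, and $\sigma$ sufficiently small given both.

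Positive constants $c,C$ depend only on $p$ and $\phi$, while $c_R,C_R$ may also depend on $R$. The letter $K$ denotes a constant of the form $C_R\epsilon^{-C}$. None of these depends on $\sigma$ or on the controller.

### 5.1. Definitions

**One step.** Write the control as $(d_*/\sigma+t(Y))Y$. The next state is
$$Y(\xi-t(Y)),\qquad\text{where }\xi=(1/Z-d_*)/\sigma.$$
Let $\mathcal T$ be $\kappa^{-1}$ times the corresponding transition operator on measures. With $t=t_n$, it sends $\nu_n$ to $\nu_{n+1}$.

For real $\xi$, put
$$w=d_*+\sigma\xi,\qquad z=1/w,\qquad\omega=(z-1)/\sigma,\qquad g(\xi)=\kappa^{-1}|z|^{p+2}e^{-\phi(\omega)},$$
with $g=0$ at $w=0$. Note that $\omega=(\tau-\xi)z$. By Lemma 3.1, as $\sigma\to0$, the function $g$ and its derivatives converge locally uniformly to $g_0(\xi)=\kappa_0^{-1}e^{-\phi(\tau_0-\xi)}$ and its derivatives.

Suppose the state is distributed according to $q(x)|x|^{-1-p}dx$. The substitution $x=yw$ has $dx\,dz=\sigma|z|\,dy\,d\xi$. Hence $\kappa^{-1}$ times the joint distribution of $(Y,\xi)$ is
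$$q(yw)\,g(\xi)\,|y|^{-1-p}\,dy\,d\xi.\tag{5.2}$$
In particular, each $X_n$ has a density, so $Y_n\ne0$ almost surely.

Let $G=\{y:|t(y)|\le R+1\}$, and split $\mathcal T=\mathcal T_G+\mathcal T_{G^c}$ according to the observation.

**Energy.** Equip $\mathbb R\setminus\{0\}$ with $d^\times x=dx/|x|$, and write $\|\cdot\|$ for the $L^2$ norm. A dot denotes $x\,\partial_x$. Let $\mathcal H$ consist of the locally absolutely continuous $\psi\ge0$ with $\psi,\dot\psi\in L^2$. Define
$$\mathcal E(\psi)=\|\dot\psi\|^2+\|\psi-\psi(-\,\cdot)\|^2,\qquad[\psi]=\psi(x)^{2/r}|x|^{-1-p}dx.$$
The reverse triangle inequality in $\ell^2$ gives
$$\mathcal E\Big(\big(\textstyle\sum_i\psi_i^2\big)^{1/2}\Big)\le\sum_i\mathcal E(\psi_i).\tag{5.3}$$

**Packets.** For $k\in\mathbb Z$, a *$k$-packet* is a finite measure presented as a mixture of uniform distributions on intervals with lengths in $[2^k,2^{k+1})$. Its *weight* is $2^{kp}$ times its mass. One of its intervals is *far* if its distance from $0$ is at least $R2^k$, and *near* otherwise. The packet is far or near if all its intervals are.

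Let $\psi\in\mathcal H$, and let $v:\mathbb Z\to[0,\infty)$ satisfy $\sum_kv(k)^r<\infty$. We say that $(\psi,v)$ *minorizes* $\nu$ if
$$\nu\ge[\psi]+\sum_k\mu_k$$
for some far $k$-packets $\mu_k$ of weights $v(k)$.

**The potential.** Define the shells and windows
$$S_k=\{2^k\le|x|<2^{k+1}\},\qquad I_k=\{2^{k-2}\le|x|\le2^{k+m+1}\}.$$
Each point lies in at most $m+4$ windows. Put $M_k(\psi)=\max_{I_k}\psi$ and
$$D(v,b)=\min\big(v^r,\ vb^{-2\epsilon/r}\big),\qquad P(v,\psi)=\sum_kD\big(v(k),M_k(\psi)\big),$$
where $D(v,0)=v^r$. Up to a constant factor, $D(v,b)$ is the increase in $q^r$ when $v$ is added to $q=b^{2/r}$. For constants $\lambda\in(0,1]$ and $\Lambda>0$ to be chosen, the potential is
$$F(\psi,v)=\|\psi\|^2-\lambda\mathcal E(\psi)+\Lambda P(v,\psi).$$

### 5.2. Preliminary estimates

**Lemma 5.1.** *The function $D$ is non-increasing in $b$, and is increasing, concave and subadditive in $v$. With $\delta=(2^{r/(2\epsilon)}-1)^{-2}$, for all non-negative arguments,*
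$$D(sv,b)\ge\min(s,s^r)D(v,b),\tag{5.4}$$
$$(v+b^{2/r})^r\ge b^2+\tfrac14D(v,b),\tag{5.5}$$
$$D(v,b)\le2D(v,b')+\delta(b'-b)^2.\tag{5.6}$$

*Proof.* The first assertions and (5.4) follow from the definition. By concavity,
$$(v+b^{2/r})^r-b^2\ge rv(v+b^{2/r})^{-\epsilon}\ge r2^{-\epsilon}D(v,b),$$
which gives (5.5).

For (5.6), assume $v>0$ and put $M=\max(v^{r/2},b)$. Then $D(v,b)=vM^{-2\epsilon/r}\le M^2$. If $b'\le2^{r/(2\epsilon)}M$, then $D(v,b')\ge D(v,b)/2$. Otherwise $\delta(b'-b)^2\ge M^2$. ∎

It will matter that $\delta$ is exponentially small in $1/\epsilon$, while $K$ is only polynomially large.

**Lemma 5.2.** *For $\psi,\tilde\psi\in\mathcal H$ and any points $x_k,\tilde x_k\in I_k\cup I_{k+m}$,*
$$\sum_k\big(\psi(x_k)-\tilde\psi(\tilde x_k)\big)^2\le C_R\big(\mathcal E(\psi)+\mathcal E(\tilde\psi)+\|\psi-\tilde\psi\|^2\big).$$

*Proof.* The set $A_k=I_k\cup I_{k+m}$ consists of two mirror-image intervals of logarithmic length between $1$ and $C_R$. By Cauchy–Schwarz, the squared oscillation of $\psi$ on either interval is at most $C_R\int_{A_k}\dot\psi^2\,d^\times x$. The same holds for $\tilde\psi$.

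Each of $(\psi(x)-\psi(-x))^2$ and $(\psi(x)-\tilde\psi(x))^2$ is, at some point of each interval, at most its integral over $A_k$. Compare $\psi(x_k)$ with $\tilde\psi(\tilde x_k)$ through these points. Summing over $k$ proves the lemma, since each point belongs to at most $C_R$ of the sets $A_k$. ∎

The next lemma shows that large controls create far packets, and that far packets gain weight. Write
$$\underline\psi(y)=\min_{|\xi|\le1/2}\psi(yw(\xi)).$$

**Lemma 5.3.** *(a) The measure $\mathcal T_{G^c}[\psi]$ dominates a sum of far $k$-packets with weights*
$$v_{\rm new}(k)=c\int_{S_k\setminus G}\underline\psi^{2/r}\,d^\times y.$$

*(b) If $\mu$ is a far $k$-packet of weight $v$, then $\mathcal T\mu$ dominates a $(k+m)$-packet of weight $cR^pv$.*

*Proof.* (a) Restrict (5.2) to $y\notin G$ and $|\xi|\le1/2$, where $g\ge c$. The result dominates $c\,\underline\psi(y)^{2/r}|y|^{-p}\,d^\times y\,d\xi$ on this set. For fixed $y\in S_k\setminus G$, the image under $\xi\mapsto y(\xi-t(y))$ is uniform on an interval of length $|y|$. Its distance from $0$ is at least $R|y|$.

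(b) We may assume $\sigma R\le1$. Subdivide the intervals of $\mu$ into intervals $J$ with lengths in $[\sigma R2^k,2\sigma R2^k)$. If $x_0$ is the endpoint of $J$ nearest $0$, then $x/x_0\in[1,1+2\sigma]$ for $x\in J$.

For $y/x_0\in[1,1+\sigma]$ we have $|y/x-1|\le2\sigma$. The conditional density of $Y$ at $y$, given $X=x$, is therefore at least $c/(\sigma|x_0|)$. So when $X$ is uniform on $J$, the law of $(X,Y)$ dominates $c$ times a product of two uniform laws.

Under that product law, and given $Y$, the next state is uniform on an interval of length $|J|/\sigma\in[2^{k+m},2^{k+m+1})$. Since $\kappa^{-1}\ge c$, the claim follows. ∎

Near packets can be merged back into $\psi$.

**Lemma 5.4.** *Let $\psi_1\in\mathcal H$, and let $\mu_k$ be near $k$-packets with weights $v(k)$, where $\sum_kv(k)^r<\infty$. There is $\tilde\psi\in\mathcal H$ with $\tilde\psi\ge\psi_1$ and $[\tilde\psi]\le[\psi_1]+\sum_k\mu_k$, such that $Q=\|\tilde\psi\|^2-\|\psi_1\|^2$ satisfies*
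$$P(v,\psi_1)\le CmQ,\qquad\mathcal E(\tilde\psi)\le\mathcal E(\psi_1)+C_RQ,\qquad\|\tilde\psi-\psi_1\|^2\le Q.$$

*Proof.* Each interval of $\mu_k$ contains three cells of the grid $2^{k-2}\mathbb Z$, and at least one of these does not touch $0$. Assign the interval to one such cell. The cells used lie in $I_k$ and have the form
$$J_{kj}=2^{k-2}\operatorname{sgn}(j)\,[\,|j|,|j|+1\,],\qquad1\le|j|\le8R.$$
Let $v_{kj}$ be the weight assigned to $J_{kj}$, so that $\sum_jv_{kj}=v(k)$. On $J_{kj}$, the measure $\mu_k$ dominates $q_{kj}|x|^{-1-p}dx$, where $q_{kj}=c|j|^{p+1}v_{kj}$.

Let $\chi_{kj}$ be the symmetric tent function of $\log|x|$ supported on $J_{kj}$ whose squared height is
$$\frac{D(q_{kj},M_k(\psi_1))}{4(m+4)}.$$
Set $\tilde\psi^2=\psi_1^2+\sum_{k,j}\chi_{kj}^2$. At most $m+4$ tents are non-zero at any point. Applying (5.5) to the largest proves $[\tilde\psi]\le[\psi_1]+\sum_k\mu_k$. Also $Q\le C_R\sum_kv(k)^r<\infty$.

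The logarithmic length of $J_{kj}$ is at least $1/(2|j|)$. Since $r(p+1)\ge1$, (5.4) gives
$$\|\chi_{kj}\|^2\ge\frac cm D(v_{kj},M_k(\psi_1)).$$
Summing and using subadditivity proves the first inequality. The second follows from (5.3) and $\mathcal E(\chi_{kj})\le C_R\|\chi_{kj}\|^2$. The third follows from $(\tilde\psi-\psi_1)^2\le\tilde\psi^2-\psi_1^2$. ∎

### 5.3. Proof of the main result

The remaining ingredient treats observations in $G$. It is proved in Section 6.

**Lemma 5.5.** *Let $\psi\in\mathcal H$, and put $E=\mathcal E(\psi)$ and $B=\int_{G^c}\psi^2\,d^\times y$. There are $\psi_1\in\mathcal H$ and a finite $N\ge0$ such that $[\psi_1]\le\mathcal T_G[\psi]$ and*
$$\|\psi_1\|^2\ge\|\psi\|^2+\epsilon N-2B-K\sigma E,\tag{5.7}$$
$$\mathcal E(\psi_1)+\|\psi_1-\psi\|^2\le K(N+B+\sigma E).\tag{5.8}$$

*Proof of Theorem 1.1(i).*

**Step 1: updating a minorant.** Suppose that $(\psi,v)$ minorizes $\nu$. Lemmas 5.5 and 5.3(a) turn $[\psi]$ into $[\psi_1]$ together with far packets of weights $v_{\rm new}$. We have $\sum_k v_{\rm new}(k)^r\le C\sum_kM_k(\psi)^2$, which is finite by Lemma 5.2 with $\tilde\psi=0$.

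Lemma 5.3(b) turns the old packets into packets of weights $\hat v(k+m)=cR^pv(k)$. Split these into far and near parts, so that $\hat v=v_{\rm far}+v_{\rm near}$. Merge the near parts into $\psi_1$ by Lemma 5.4, obtaining $\tilde\psi$ and $Q$. With $\tilde v=v_{\rm new}+v_{\rm far}$, the pair $(\tilde\psi,\tilde v)$ minorizes $\mathcal T\nu$.

Write $S=N+B+Q$, $P=P(v,\psi)$ and $\tilde P=P(\tilde v,\tilde\psi)$. Lemmas 5.4 and 5.5 give
$$\mathcal E(\tilde\psi)+\|\tilde\psi-\psi\|^2\le K(S+\sigma E).\tag{5.9}$$

**Step 2: accounting for packets.** By (5.6), Lemma 5.2 and (5.9),
$$P\le2\sum_kD\big(v(k),M_{k+m}(\tilde\psi)\big)+K\delta(S+E).$$
By (5.4) and $pr\ge1/2$, the sum is at most $CR^{-1/2}P(\hat v,\tilde\psi)$. Furthermore,
$$P(\hat v,\tilde\psi)\le\tilde P+P(v_{\rm near},\psi_1)\le\tilde P+CmQ.$$
Consequently,
$$P\le C_0R^{-1/2}(\tilde P+mQ)+K\delta(S+E).\tag{5.10}$$

Next we bound $B$. For $|\xi|\le1/2$ we have $|\log w|\le C\sigma$, so $\|\psi-\underline\psi\|^2\le C\sigma^2E$. For $y\in S_k$, (5.6) gives
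$$\underline\psi^2=D(\underline\psi^{2/r},\underline\psi)\le2D\big(\underline\psi^{2/r},M_k(\tilde\psi)\big)+\delta\big(M_k(\tilde\psi)-\underline\psi\big)^2.$$
Integrate over $S_k\setminus G$ and sum over $k$. Each shell has measure $2\log2$, so Jensen's inequality and (5.4) bound the first terms by $CP(v_{\rm new},\tilde\psi)\le C\tilde P$. Lemma 5.2 applies to the second terms, because $\underline\psi(y)$ is a value of $\psi$ on $I_k$. Thus
$$B\le C_0\tilde P+K\sigma E+K\delta(S+E).\tag{5.11}$$
We take the same $C_0$ in (5.10) and (5.11). It depends only on $p$ and $\phi$.

**Step 3: the potential does not decrease.** Set $\Lambda=6C_0$. Choose $R=2^m$ so large that
$$C_0R^{-1/2}\le\tfrac12,\qquad\Lambda C_0mR^{-1/2}\le\tfrac12.$$
Then (5.10) and (5.11) imply
$$\Lambda(\tilde P-P)\ge3B-\tfrac12Q-K\sigma E-K\delta(S+E).$$
Combine this with (5.7), (5.9) and $\|\tilde\psi\|^2=\|\psi_1\|^2+Q$. Since $\epsilon N+B+Q/2\ge\epsilon S$, we obtain
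$$F(\tilde\psi,\tilde v)-F(\psi,v)\ge(\epsilon-K\lambda-K\delta)S+(\lambda-K\sigma-K\delta)E.$$
Here $K=C_R\epsilon^{-C}\ge1$ does not depend on $\lambda\in(0,1]$.

Put $\lambda=\epsilon/(2K)$. Because $\delta$ is exponentially small in $1/\epsilon$, we can fix $\epsilon$ with $K\delta\le\lambda/2$. Both coefficients are then non-negative for all sufficiently small $\sigma$. Hence $F(\tilde\psi,\tilde v)\ge F(\psi,v)$.

**Step 4: recovering the moment.** From now on, constants may also depend on $R$, $\epsilon$ and $\sigma$.

Choose an even, compactly supported $\psi_0\in\mathcal H$ with $\mathcal E(\psi_0)<\|\psi_0\|^2$. A sufficiently wide tent in $\log|x|$ will do. Scale it down so that $[\psi_0]\le\nu_0$, and put $v_0=0$. Iteration gives minorants $(\psi_n,v_n)$ of $\nu_n$ with $F(\psi_n,v_n)\ge F(\psi_0,0)>0$.

Set
$$s_n(k)=\int_{S_k}\psi_n^{2/r}\,d^\times x+v_n(k).$$
Hölder's inequality on each shell gives $F(\psi_n,v_n)\le C\sum_ks_n(k)^r$. Together with the definition of a minorant, this yields
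$$\sum_ks_n(k)^r\ge c,\qquad\sum_ks_n(k)\le\int|x|^p\,d\nu_n.\tag{5.12}$$

We show that only $O(n)$ shells matter. First,
$$\sum_k2^{-kp}s_n(k)\le2^p\nu_n(\mathbb R)=2^p\kappa^{-n}.$$
Second, the quantity $\int|x|^{p+1}d[\psi]+\sum_k2^kv(k)$ grows by at most a constant factor in Step 1, for the following reasons.

- When $Y\in G$, the next state has modulus at most $C(1+|Z|)|X|$.
- The weights $v_{\rm new}$ are controlled by $\underline\psi(y)\le\psi(d_*y)$.
- Old weights are shifted by $m$ and multiplied by a constant.
- A near $k$-packet is supported in $|x|\le2^{k+m+1}$.

Together these give $s_n(k)\le C^{n+1}2^{-|k|}$. So for a large constant $C'$, the shells with $|k|\le C'n$ contribute at least $c/2$ to the first sum in (5.12). Hölder's inequality now yields
$$\sum_ks_n(k)\ge c'n^{-\epsilon/r}\ge c'/n.$$
This proves (5.1). ∎

## 6. Bounding the effect of moderate controls

This section proves Lemma 5.5. We return to the convention on constants stated at the start of Section 5, and write $\langle x\rangle=1+|x|$.

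### 6.1. Estimates on the noise density

**Lemma 6.1.** *For $0<\gamma\le1$, the function $g^\gamma$ is $C^2$. For $j=0,1,2$,*
$$|(g^\gamma)^{(j)}(\xi)|+|z|^jg(\xi)^\gamma\le C\gamma^{-C}\langle\xi\rangle^{-(p+2)\gamma-j}.$$

*Proof.* The identities $z=1+\sigma\omega$ and $\omega=(\tau-\xi)z$ give $|z|\le C\langle\omega\rangle/\langle\xi\rangle$.

Since $\omega'=-z^2$ and $z'=-\sigma z^2$, the derivative $(g^\gamma)^{(j)}$ equals $z^jg^\gamma$ times a polynomial in $\omega$ of bounded degree and with bounded coefficients. The polynomial $\phi$ has even degree and positive leading coefficient. Hence any fixed power of $\langle\omega\rangle$, multiplied by $e^{-\gamma\phi(\omega)}$, is at most $C\gamma^{-C}$. This proves the bound.

As $w\to0$ we have $|\omega|\to\infty$, and all these expressions tend to $0$. This gives smoothness at $w=0$. ∎

Define
$$u_t(\xi)=|\xi-t|^pg(\xi)^rg(\xi-t)^\epsilon,\qquad A(t)=\int u_t(\xi)\,d\xi.$$

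**Lemma 6.2.** *We have $A(0)=1$. There is $c_R\in(0,1]$ such that $A(t)\ge1+c_Rt^2$ for $|t|\le R+1$.*

*Proof.* A change of variables gives
$$\int|\eta|^pg(\eta+t)\,d\eta=\rho^{-1}\mathbb E|1-(d_*+\sigma t)Z|^p.$$
This has minimum $1$ at $t=0$. Hence $A(0)=1$ and $A'(0)=r\int|\eta|^pg'(\eta)\,d\eta=0$. Moreover,
$$A''(t)=\int|\eta|^p(g^r)''(\eta+t)\,g(\eta)^\epsilon\,d\eta.$$
Let $\sigma\to0$, using Lemma 6.1 for domination, and then let $\epsilon\to0$, using the rapid decay of $g_0$. Uniformly for $|t|\le R+1$, the limit is $\int|\eta|^pg_0''(\eta+t)\,d\eta$.

This limit equals $2g_0(t)$ if $p=1$, and $p(p-1)\int|\eta|^{p-2}g_0(\eta+t)\,d\eta$ if $p>1$. In both cases it is continuous and positive. ∎

### 6.2. Proof of Lemma 5.5

**Dilations.** Put
$$\Delta(s)=\|\psi(s\,\cdot)-\psi\|,\qquad\ell(s)=\big|\log|s|\big|+\mathbf 1_{s<0}.$$
Then $\Delta(ss')\le\Delta(s)+\Delta(s')$, $\Delta(1/s)=\Delta(s)$ and $\Delta(s)\le\ell(s)\sqrt E$. Since $\langle\xi\rangle\ge c|w-1|/\sigma$,
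$$\int\frac{\Delta(w(\xi))^2}{\langle\xi\rangle^2}\,d\xi\le C\sigma E\int\frac{\ell(w)^2}{(w-1)^2}\,dw\le C\sigma E.\tag{6.1}$$

We also need the coarser energy
$$E_0=\int_{1/4\le|s|\le4}\Delta(s)^2\,d^\times s.$$
For $1/2\le|s|\le2$, averaging $\Delta(s)\le\Delta(ss')+\Delta(s')$ over $s'\in[1,2]$ gives $\Delta(s)^2\le CE_0$. Writing a general $s$ as a product of such numbers, we get
$$\Delta(s)^2\le C(1+\ell(s))^2E_0.\tag{6.2}$$

**Construction of $\psi_1$.** For $|t|\le R+1$, let
$$b_t(\eta)=|\eta|^{(p+1)/2}g(\eta+t)^{r/2}g(\eta)^{\epsilon/2}.$$
Given $x,y\neq0$, write $\eta=x/y$, $\xi=\eta+t(y)$ and $w=w(\xi)$. Define two elements of $L^2(d^\times y)$ by
$$\Psi_x(y)=\mathbf 1_G(y)\,\psi(yw)\,b_{t(y)}(\eta),\qquad e_x(y)=b_0(\eta).$$
Because $A(0)=1$, the vector $e_x$ has norm one. Put
$$\alpha(x)=\langle\Psi_x,e_x\rangle,\qquad\Psi_x^\perp=\Psi_x-\alpha(x)e_x,$$
and define
$$\psi_1(x)^2=\|\Psi_x\|^2+\epsilon\|\Psi_x^\perp\|^2=\alpha(x)^2+(1+\epsilon)\|\Psi_x^\perp\|^2.\tag{6.3}$$

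Fix $x$. Let $\theta=\Psi_x/e_x$, and let $\mathsf E$ denote expectation under $e_x^2\,d^\times y$. By (5.2), the density of $\mathcal T_G[\psi]$ relative to $|x|^{-1-p}dx$ is
$$\int_G\psi(yw)^{2/r}|\eta|^{p+1}g(\xi)\,d^\times y=\mathsf E\theta^{2/r}.$$
Hölder's inequality gives $(\mathsf E\theta^2)^{1+\epsilon}\le(\mathsf E\theta)^{2\epsilon}(\mathsf E\theta^{2/r})^r$. Applying $s^\epsilon\ge1+\epsilon(1-1/s)$ with $s=\mathsf E\theta^2/(\mathsf E\theta)^2$, we obtain
$$(\mathsf E\theta^{2/r})^r\ge\mathsf E\theta^2+\epsilon\operatorname{Var}\theta=\psi_1(x)^2.$$
The case $\theta=0$ is trivial. Thus $[\psi_1]\le\mathcal T_G[\psi]$.

Write $\|\cdot\|_*$ for the norm in $L^2(d^\times x\,d^\times y)$, and set
$$T=\int_Gt^2\psi^2\,d^\times y,\qquad N=T+\|\Psi^\perp\|_*^2.$$
Let $\bar t=|t|$ on $G$ and $\bar t=1$ elsewhere, so that $\|\bar t\psi\|^2=T+B$.

**Proof of (5.7).** Changing variables from $x$ to $\xi$ gives
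$$\|\Psi\|_*^2=\iint\psi(yw)^2\,\mathbf 1_G(y)\,u_{t(y)}(\xi)\,d\xi\,d^\times y.$$
By dilation invariance, the same integral with $u_0$ in place of $\mathbf 1_Gu_t$ equals $\|\psi\|^2$. Therefore
$$\begin{aligned}\|\Psi\|_*^2-\|\psi\|^2={}&\int_G(A(t)-1)\psi^2\,d^\times y-B\\&+\iint\big(\psi(yw)^2-\psi(y)^2\big)(\mathbf 1_Gu_t-u_0)\,d\xi\,d^\times y.\end{aligned}$$
The first integral is at least $c_RT$ by Lemma 6.2.

Since $p\ge1$, Lemma 6.1 gives $|\mathbf 1_Gu_t-u_0|\le K\bar t\langle\xi\rangle^{-2}$. Expand the difference of squares in powers of $\psi(yw)-\psi(y)$. By Cauchy–Schwarz and (6.1), the last integral has modulus at most
$$K\sqrt{\sigma E(T+B)}+K\sigma E\le\tfrac12c_R(T+B)+K\sigma E,$$
after increasing $K$. Taking $\epsilon\le c_R/2$ and using (6.3) proves (5.7).

**Proof of (5.8).** Let $\Omega(\eta)=|\eta|^{1/2}/\langle\eta\rangle$. For $|t|\le R+1$, Lemma 6.1 gives
$$|b_t|+|\dot b_t|+|\eta/w|\,b_t\le K\Omega,\qquad|b_t-b_0|+|\dot b_t-\dot b_0|\le K|t|\Omega.\tag{6.4}$$
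For fixed $y$ we have $\Omega^2\,d^\times x=\langle\eta\rangle^{-2}d\eta$. When $y\in G$, this is at most $C_R\langle\xi\rangle^{-2}d\xi$.

Differentiation in $\log|x|$, with $y$ fixed, does not differentiate the controller:
$$\dot\Psi_x(y)=\mathbf 1_G\Big(\psi(yw)\dot b_t+\frac{\sigma\eta}{w}\dot\psi(yw)b_t\Big).$$
By (6.4), $\Psi$ and $\dot\Psi$ are square integrable. Also, $\Psi_x(y)$ is continuous at the point where $w=0$, because $\psi$ is bounded and $g$ vanishes there. Hence $x\mapsto\Psi_x$ is locally absolutely continuous with values in $L^2$.

First compare $\Psi$ with $\Psi^0_x(y)=\psi(y)b_0(\eta)$. We have
$$\Psi-\Psi^0=\mathbf 1_G(\psi(yw)-\psi(y))b_t+\psi(y)(\mathbf 1_Gb_t-b_0).$$
The difference $\dot\Psi-\dot\Psi^0$ has the same form with $\dot b$ in place of $b$, plus the term containing $\dot\psi$. That term has squared norm at most $K\sigma^2E$. So (6.1) and (6.4) give
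$$\|\Psi-\Psi^0\|_*^2+\|\dot\Psi-\dot\Psi^0\|_*^2\le K(T+B+\sigma E).\tag{6.5}$$

Writing a variance as half the mean squared difference of two independent samples,
$$\|(\Psi^0)^\perp\|_*^2=\frac12\iint\Delta(\eta/\eta')^2\,b_0(\eta)^2b_0(\eta')^2\,d^\times\eta\,d^\times\eta'\ge cE_0.$$
The inequality holds because $b_0\ge c$ on $1/4\le|\eta|\le8$. Projections do not increase norms, so (6.5) implies
$$E_0\le K(N+B+\sigma E).\tag{6.6}$$

Next compare $\Psi_x^0$ with $\psi(x)e_x$, and $\dot\Psi_x^0$ with $\psi(x)\dot e_x$. By (6.4) and (6.2), each difference has squared $\|\cdot\|_*$-norm at most
$$K\int\Delta(\eta)^2\langle\eta\rangle^{-2}\,d\eta\le KE_0.$$
Define
$$\beta(x)=\|\Psi_x-\psi(x)e_x\|+\|\dot\Psi_x-\psi(x)\dot e_x\|.$$
Combining the last bound with (6.5) and (6.6) gives
$$\|\beta\|^2\le K(N+B+\sigma E).\tag{6.7}$$

By (6.3), $\psi_1(x)$ is a norm of $\Psi_x$. This norm is at most twice the usual one, and $e_x$ is a unit vector for it. Hence $|\psi_1-\psi|\le2\beta$.

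For the derivative, note that $\langle e,\dot e\rangle=0$ and $\|\dot e\|\le K$. Therefore
$$\dot\alpha=\langle\dot\Psi-\psi\dot e,e\rangle+\langle\Psi-\psi e,\dot e\rangle,\qquad x\partial_x\Psi^\perp=(\dot\Psi-\psi\dot e)+(\psi-\alpha)\dot e-\dot\alpha e.$$
Since $|\psi-\alpha|\le\beta$, both expressions have norm at most $K\beta$. By (6.3), $|\dot\psi_1|\le K\beta$. Finally,
$$\|\psi_1-\psi_1(-\,\cdot)\|\le2\|\psi_1-\psi\|+\Delta(-1).$$
These three bounds, together with (6.2), (6.6) and (6.7), prove (5.8) and show that $\psi_1\in\mathcal H$. ∎

## 7. Conclusion

For the noise families of Theorem 1.1, linear control attains the memoryless threshold exactly when the noise is weak, and a static non-linear feedback beats it when the noise is strong. With one step of memory, non-linear control improves the second-moment threshold for every law with non-zero mean and finite positive variance, except an erasure.

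Our constant $\sigma_0$ is not explicit, and we have not shown that a single critical noise level separates the two regimes. In particular, the memoryless threshold for $Z\sim\mathcal N(1,1)$ remains undetermined. We also do not know whether Theorem 1.1(i) has an analogue for tightness in place of bounded moments.
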